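# A link-free Chernoff–Savage theorem for models with single-index structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the link of a single-index model is unknown, linear composite quantile regression can be arbitrarily less efficient than least squares. We restore an efficiency guarantee by applying normally weighted check losses to the index within slices of the response. No link or density is estimated. Let the covariates be normal and let the number of slices grow slowly. In fixed dimension, for every link and error law under which the response depends on the index, the new estimator is root-$n$ consistent. It is also asymptotically at least as concentrated as every smooth equivariant estimator built from first and second inverse moments, a class that includes least squares, SIR, SAVE and directional regression. The error bound holds for every dimension $d=o(n)$ and gives oracle variable selection under a minimum signal condition. A local version with fixed dimension and slices holds under the linearity and constant variance conditions, given a bounded index density and bounded conditional fourth moments.

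*MSC:* 62G05, 62G20, 62J02

*Keywords:* Chernoff–Savage theorem; Composite quantile regression; Inverse regression; Oracle property; Single-index structure

## 1. Introduction

Consider a scalar response $y$ and a covariate $x\in\mathbb R^d$, $d\ge2$, with mean $\mu$ and nonsingular covariance $\Sigma$. Suppose that
$$y=G(\theta_0^\top x,\epsilon),\tag{1.1}$$
where $\epsilon$ is independent of $x$, and both $G$ and the law of $\epsilon$ are unknown. Transformation models, binary choice models and the classical single-index model are special cases. Only the direction of $\theta_0$ can be identified, so we take $\theta_0^\top\Sigma\theta_0=1$ and write $z=\theta_0^\top(x-\mu)$.

Li and Duan (1989) found that a linear fit has slope proportional to $\theta_0$, whatever the link, under the linearity condition
$$E(x\mid z)=\mu+\Sigma\theta_0z.\tag{1.2}$$
Sliced inverse regression (SIR; Li, 1991) rests on the same condition. Sliced average variance estimation (SAVE; Cook and Weisberg, 1991), principal Hessian directions (Li, 1992) and directional regression (Li and Wang, 2007) also use the constant variance condition
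$$\operatorname{var}(x\mid z)=\Sigma-\Sigma\theta_0\theta_0^\top\Sigma.\tag{1.3}$$
Normal covariates satisfy both conditions.

Wang and Lin (2014) proposed linear composite quantile regression (CQR) for (1.1) and studied its consistency and oracle property. The attraction of CQR is that, in a linear model and with many quantile levels, it is never much less efficient than least squares (Zou and Yuan, 2008). Normal scores have a stronger property: they are never less efficient at all (Chernoff and Savage, 1958). We ask whether such a guarantee is possible when the link is unknown.

The related results that we know are of two kinds. Efficiency theory for rank methods assumes a specified structure, such as an elliptical model (Hallin et al., 2010) or a linear model (Tu et al., 2026; Ding et al., 2026). Semiparametrically efficient estimators for (1.1) exist in fixed dimension (Shao et al., 2010; Ma and Zhu, 2013), but they require finite Fisher information and a nonparametric estimate of a density derivative. The local CQR method of Kong and Xia (2014) also relies on smoothing. To our knowledge, no earlier estimator has been shown to dominate the moment methods for all links and error laws.

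We prove the following.

(i) Linear CQR with any fixed number of levels has worst-case efficiency zero relative to least squares. This happens even with normal covariates, normal errors and smooth monotone links.

(ii) For normal covariates, fixed $d$ and a slowly growing number of slices, an *inverse* CQR estimator is asymptotically at least as good as every smooth equivariant method based on the first two inverse moments. The only requirement on $G$ and $\epsilon$ is that $y$ depend on $z$.

(iii) For normal covariates, the error bound and the comparison with least squares extend to all $d=o(n)$. Under a minimum signal condition, thresholding and refitting give the oracle property.

(iv) Under (1.2), (1.3) and two boundedness conditions on $x$, with fixed $d$ and fixed slices, the comparison of angular errors holds for root-$n$ consistent local minimizers.

Thus the guarantee can be recovered, but the check loss has to be applied to the index given the response. The main tool is a finite-sample Chernoff–Savage inequality for an arbitrary deterministic vector (Lemma 1), which makes regularity conditions on the link unnecessary.

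Section 2 presents the method and the results. The proofs are in the Appendix.

## 2. The new method

Put $\Gamma=\Sigma^{-1}-\theta_0\theta_0^\top$ and $|u|_\Sigma^2=u^\top\Sigma u$. To measure the error of an estimated direction $\tilde\theta$, we scale it so that $\tilde\theta^\top\Sigma\theta_0=1$. Then $|\tilde\theta-\theta_0|_\Sigma$ is the tangent of its angle with $\theta_0$ in the $\Sigma$ inner product. We say that $\tilde\theta$ has *variance factor* $V$ if $\sqrt n(\tilde\theta-\theta_0)\to N(0,V\Gamma)$ in distribution. For normal $x$, least squares of $f(y)$ on $x$ has $V=(1-\varrho^2)/\varrho^2$, where $\varrho=\operatorname{corr}(f(y),z)\neq0$.

### 2.1. Direction recovery

Let $\rho_\tau(u)=u(\tau-1\{u<0\})$. Linear CQR minimizes $\sum_{k\le K}\sum_{i\le n}\rho_{\tau_k}(y_i-b_k-\theta^\top x_i)$, where $\tau_k=k/(K+1)$.

**Theorem 1.** *Let $x\sim N(0,I_d)$ and $\epsilon\sim N(0,1)$. For every $K$ and $\eta>0$ there is a smooth, bounded, nondecreasing $g$ such that, in the model $y=g(z)+\epsilon$, the variance factors of least squares and linear CQR satisfy $V_{\rm LS}/V_{\rm CQR}<\eta$.*

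We therefore use a different criterion. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $q=\phi\circ\Phi^{-1}$. For a variable $X$ with distribution function $F$ and finite variance, define the composite quantile loss
$$D(F)=\int_0^1\min_bE\rho_\tau(X-b)\,\frac{d\tau}{q(\tau)}.$$
The inner minimum equals $\int\min\{(1-\tau)F,\tau(1-F)\}$, while $q'=-\Phi^{-1}$ and $q''=-1/q$. Hence
$$D(F)=\int q(F(t))\,dt=\int_0^1F^{-1}(\tau)\Phi^{-1}(\tau)\,d\tau.\tag{2.1}$$
This is the normal-scores dispersion of Jaeckel (1972). It is the largest covariance that $X$ can have with a standard normal variable. So $D(F)$ is at most the standard deviation of $F$, with equality exactly for normal laws.

Let $D_y$ and $\sigma_y$ be the dispersion and standard deviation of $z$ given $y$. Define
$$J=E(D_y^{-2})-1,\qquad J_2=E(\sigma_y^{-2})-1,$$
allowing the value $\infty$. Since $D_y\le\sigma_y$ and $E\sigma_y^2\le1-\varrho^2$ for every $f$, Jensen's inequality gives
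$$J\ \ge\ J_2\ \ge\ \varrho^2/(1-\varrho^2).\tag{2.2}$$
If $J_2<\infty$, then $J=J_2$ only when $z$ given $y$ is almost surely normal.

Also $ED_y\le1$. Equality forces $D_y=\sigma_y=1$ and $E(z\mid y)=0$, so that $z\mid y\sim N(0,1)$. Consequently,
$$ED_y<1\ \text{ and }\ J>0\quad\text{whenever $y$ and $z$ are dependent.}\tag{2.3}$$

**Theorem 2.** *Suppose that $x$ is normal and that $y$ and $z$ are dependent. Then $\pm\theta_0$ are the only minimizers of $L(\theta)=E\log D\{\mathrm{law}(\theta^\top x\mid y)\}$ subject to $|\theta|_\Sigma=1$.*

**Remark 1.** Replacing $D$ by the standard deviation gives the one-dimensional criterion of Cook and Forzani (2009). Theorem 2 uses superadditivity of $D^2$, in the sense of Huber (1985). Closely related properties of the Wasserstein distance to the normal law appear in Johnson and Samworth (2005). That distance has been used for projection pursuit and independent component analysis by Mukherjee et al. (2023), Jha et al. (2026) and Laplante et al. (2026).

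### 2.2. Estimation and efficiency

Order the sample by $y_i$, breaking ties at random. Cut it into $H$ consecutive slices whose sizes $m_h$ differ by at most one, and put $p_h=m_h/n$. Let $D_h(\theta)$ be the dispersion (2.1) of the empirical law of $\theta^\top x_i$ in slice $h$. Let $\hat\Sigma$ be the sample covariance with divisor $n$, and put $\hat\sigma^2(\theta)=\theta^\top\hat\Sigma\theta$.

The *inverse CQR estimator* $\hat\theta$ minimizes the scale-free criterion
$$L_n(\theta)=\sum_{h=1}^Hp_h\log D_h(\theta)-\log\hat\sigma(\theta).\tag{2.4}$$
Among several minimizing directions, take the one whose vector of standardized fitted values is lexicographically largest. This makes $\hat\theta$ affine equivariant. Set
$$\hat J=\sum_hp_h\,\hat\sigma^2(\hat\theta)/D_h^2(\hat\theta)-1.$$

In the following conditions, all parameters may depend on $n$.

- **(C1)** The $x_i$ are independent $N(\mu,\Sigma)$. The vector $(y_1,\dots,y_n)$ is independent of $(x_1,\dots,x_n)$ given $(z_1,\dots,z_n)$.
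- **(C2)** $n/d\to\infty$ and $H=O\{(n/d)^{1/10}\}$.
- **(C3)** $P\{L_n(\theta_0)\le-c_0\}\to1$ for some $c_0>0$.

**Theorem 3.** *(i) Under (C1)–(C3), with probability tending to one,*
$$\sqrt{n\hat J}\,(\hat\theta-\theta_0)=\lambda_n\xi_n,\qquad \xi_n\sim N(0,\Gamma),\qquad 0\le\lambda_n\le1+o_P(1).\tag{2.5}$$

*(ii) Assume (C1), (C2) and $H\to\infty$. Suppose that the pairs $(z_i,y_i)$ are i.i.d. from a fixed law under which $z$ and $y$ are dependent. Then (C3) holds, and $P(\hat J>j_0)\to1$ for every $j_0<J$.*

The scalar $\lambda_n$ may depend on $\xi_n$. Part (i) allows dependent errors and links that vary between observations.

We now describe the competitors. Let $M_n$ collect the sample means of $f_j(y)P(x)$ for finitely many functions $f_j$, where $P$ runs over the monomials of degree at most $k_j\le2$. Assume that these variables have finite variance. A *moment method* is an estimator $\Psi(M_n)$ such that $\Psi$ is differentiable at $M=EM_n$, $\Psi(M)$ is a nonzero multiple of $\theta_0$, and the direction of $\Psi$ is equivariant under affine changes of $x$.

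Least squares with any transformed response and response-based principal Hessian directions are of this form, whenever they identify $\theta_0$ and the moments exist. So are SIR, SAVE and directional regression with fixed slices.

**Theorem 4.** *For i.i.d. sampling from a fixed model (1.1) satisfying (1.2) and (1.3), every moment method has a variance factor $V\ge1/J_2$. If $J_2=0$, no moment method exists.*

Together these results give the link-free Chernoff–Savage theorem.

**Corollary 1.** *Assume the conditions of Theorem 3(ii).*

*(i) Let $d$ and the model be fixed. For every moment method $\tilde\theta$ and every open convex set $B$ containing $0$,*
$$\liminf_nP\{\sqrt n(\hat\theta-\theta_0)\in B\}\ \ge\ N(0,\Gamma/J)(B)\ \ge\ \lim_nP\{\sqrt n(\tilde\theta-\theta_0)\in B\}.$$
*If $B$ is bounded and $J_2<\infty$, the second inequality is strict unless $z$ given $y$ is almost surely normal.*

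*(ii) Let $d\to\infty$. Let $\tilde\theta$ be least squares of $f(y)$ on $x$, where $f$ is fixed, $Ef^2(y)<\infty$ and $0<|\varrho|<1$. Then*
$$\frac{|\hat\theta-\theta_0|_\Sigma^2}{|\tilde\theta-\theta_0|_\Sigma^2}\le\frac{\varrho^2}{(1-\varrho^2)J}+o_P(1)\le1+o_P(1).$$

**Remark 2.** The competitor may be chosen with knowledge of the link. The gain can also be unbounded. Let $y$ be binary, with $P(y=1\mid z)-1/2$ nonzero and orthogonal to $1,z,z^2$. Then $J_2=0<J$, so $\hat\theta$ is root-$n$ consistent although no moment method exists. Finally, (2.5) gives conservative standard errors through $\hat J$, without the density estimate that quantile methods usually need.

Normality can be relaxed if we consider local minimizers.

**Theorem 5.** *Consider i.i.d. sampling from a fixed model (1.1) satisfying (1.2) and (1.3). Suppose that $z$ has a bounded density and that $E\{|x-E(x\mid z)|^4\mid z\}$ is bounded. Form the slices from a fixed finite partition of the range of $y$ into sets of positive probability, and suppose that the slice label is not independent of $z$. Let $J^{(H)}$ be $J$ with $y$ replaced by this label.*

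*Then $L_n$ has a root-$n$ consistent sequence of local minimizers, and every such sequence satisfies*
$$nJ^{(H)}|\hat\theta-\theta_0|_\Sigma^2\le Q_n+o_P(1),\qquad Q_n\to\chi^2_{d-1}\ \text{in distribution}.$$

By Theorem 4 and (2.2), every moment method that uses $y$ only through these slices has $V\ge1/J^{(H)}$.

**Remark 3.** We do not claim dominance under (1.2) alone, dominance over linear CQR, or semiparametric efficiency in general. The criterion (2.4) is not convex, and we do not study its computation.

### 2.3. Variable selection

Let $\mathcal A=\{j:\theta_{0,j}\ne0\}$, and define
$$Z_j=\frac{\sqrt{n\hat J}\;\hat\theta_j}{\hat\sigma(\hat\theta)\{(\hat\Sigma^{-1})_{jj}\}^{1/2}},\qquad\hat{\mathcal A}=\{j:|Z_j|>\nu_n\}.$$
This set is the support of the adaptive LASSO (Zou, 2006) solution that minimizes $\sum_j\{(Z_j-\beta_j)^2/2+\nu_n^2|\beta_j|/|Z_j|\}$. We then minimize (2.4) again, using only the selected covariates.

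**Theorem 6.** *Assume the conditions of Theorem 3(ii). Let $\nu_n\to\infty$ and $\nu_n\ge(1+\eta)\sqrt{2\log d}$ for a fixed $\eta>0$. Suppose that, for some fixed $j_0\in(0,J)$,*
$$\min_{j\in\mathcal A}\ \sqrt{nj_0}\,|\theta_{0,j}|\big/\{(\Sigma^{-1})_{jj}\}^{1/2}\ge2\nu_n.$$
*Then, with probability tending to one, $\hat{\mathcal A}=\mathcal A$ and the refitted estimator equals the inverse CQR estimator computed with $\mathcal A$ known. If $|\mathcal A|\ge2$, it satisfies Theorem 3 and Corollary 1 in the reduced model.*

## Appendix. Proofs

By equivariance we take $\mu=0$, $\Sigma=I$ and $x=(z,w^\top)^\top$, except in the proof of Theorem 6. Conditions (1.2) and (1.3) become $E(w\mid z)=0$ and $E(ww^\top\mid z)=I$. The constant $C$ may change from line to line.

On $\mathbb R^m$ write $\langle u,v\rangle=m^{-1}\sum u_iv_i$, with norm $\|\cdot\|$. The Euclidean norm is $|\cdot|$. Let $a_k=m\int_{(k-1)/m}^{k/m}\Phi^{-1}$, and let $a^v$ denote these scores arranged in the order of $v$. The dispersion of the empirical law of $v$ is
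$$D(v)=\langle a^v,v\rangle=\max_\pi\langle a_\pi,v\rangle=\sum_{k<m}q(k/m)(v_{(k+1)}-v_{(k)}),$$
where $\pi$ runs over permutations. Since $\|a\|\le1$, $D$ is a 1-Lipschitz seminorm. Since $q''=-1/q$, the quantity $m(a_{k+1}-a_k)$ is a weighted average of $1/q$ over $[(k-1)/m,(k+1)/m]$. Below, $\mathbf g$ and $\mathbf g'$ are independent standard normal vectors.

**Lemma 1.** *For every $\eta\in(0,1)$ there is $C$ such that, for all $m$, $v\in\mathbb R^m$ and $s>0$,*
$$ED(v+s\mathbf g)-D(v)\ge\frac{(1-\eta)s^2}{2\{D(v)+Cs\}}-\frac{Cs}{m}.$$

**Proof.** The left side is nonnegative by convexity, and the right side is nonpositive if $m\le2C^2$. We may therefore take $m$ large and $v_1\le\dots\le v_m$.

Fix a small $\varepsilon>0$. Starting at index $\lceil\varepsilon m\rceil$, take $K$ consecutive blocks $B_j$ of $b=\lfloor(1-2\varepsilon)m/K\rfloor$ indices each. Let $\ell_j$ be the range of $v$ on $B_j$. Let $q_j$ be the maximum of $q$ within distance $1/m$ of $B_j/m$. For $K=K(\varepsilon)$ large and all large $m$, we have $Kb/m\ge1-3\varepsilon$, and for $k\in B_j$,
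$$q(k/m)\ge(1-\varepsilon)q_j,\qquad a_{k+1}-a_k\ge1/(mq_j).$$
In particular, $\sum_jq_j\ell_j\le D(v)/(1-\varepsilon)$.

Sort $r=v+s\mathbf g$ within each block by adjacent transpositions. Each inverted pair is exchanged exactly once, so
$$D(r)\ge\langle a,r\rangle+\sum_j\frac1{m^2q_j}\sum_{i<k\in B_j}(r_i-r_k)_+.$$
Here $E\langle a,r\rangle=D(v)$. Each $(r_i-r_k)_+$ has the law of $(U-|v_i-v_k|)_+$, where $U=s(\mathbf g_1-\mathbf g_2)_+$ satisfies $EU^2=s^2$ and $EU^3\le3s^3$.

For $u>0$, the Cauchy–Schwarz inequality gives
$$\sum_{i,k\in B_j}(u-|v_i-v_k|)_+=\int\Big(\sum_{i\in B_j}1\{v_i\le t<v_i+u\}\Big)^2dt\ge\frac{b^2u^2}{\ell_j+u}.$$
Remove the diagonal terms, which total $bu$, and apply Cauchy–Schwarz over $j$, using $q_j\le1$. This yields
$$ED(r)-D(v)\ge\frac{(Kb)^2}{2m^2}\,E\frac{U^2}{D(v)/(1-\varepsilon)+KU}-\frac{Cs}m.$$
Finally, for $\alpha\ge0$,
$$E\frac{U^2}{\alpha+KU}\ge\frac{(EU^2)^2}{\alpha EU^2+KEU^3}\ge\frac{s^2}{\alpha+3Ks}.$$
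Choosing $\varepsilon$ small completes the proof. ∎

The step over $j$ is a discrete counterpart of the argument of Gastwirth and Wolff (1968).

**Lemma 2.** *For $m\ge3$, $v\in\mathbb R^m$ and $t\ge0$,*
$$ED(v+t\mathbf g)\ge\{D(v)^2+t^2\}^{1/2}-C(\|v\|+t)\sqrt{(\log m)/m}.$$

**Proof.** The function $e(u)=\min_\pi\|u-a_\pi\|=\|u-a^u\|$ is permutation invariant and 1-Lipschitz. By Jensen's inequality, $e(\mathbf g)$ is at most the quadratic Wasserstein distance from the empirical law of $\mathbf g$ to $N(0,1)$. The expected square of that distance is $O(m^{-1}\log\log m)$ (Bobkov and Ledoux, 2019).

For $\alpha,\beta\ge0$ with $\alpha^2+\beta^2=1$, put $u=\alpha a^v+\beta\mathbf g$. Then $e(u)$ has the same law as
$$e(\alpha a^{\mathbf g'}+\beta\mathbf g)\le e(\alpha\mathbf g'+\beta\mathbf g)+e(\mathbf g').$$
Hence $Ee(u)^2\le C(\log m)/m$. With $r=v+t\mathbf g$, we have $D(r)\ge\langle u,r\rangle-e(u)\|r\|$ and $E\langle u,r\rangle=\alpha D(v)+\beta t$. Take expectations and optimize over $(\alpha,\beta)$. ∎

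**Proof of Theorem 1.** Take $t$ large and put $p=1-\Phi(t)$. Let $g$ be a large multiple of a smooth, bounded, nondecreasing approximation to $1\{z>t\}$ that vanishes for $z\le t$. The squared correlation of this indicator with $z$ is $\phi(t)^2/\{p(1-p)\}$. We can therefore arrange that $V_{\rm LS}\le p/\phi(t)^2$.

Under (1.2), the population CQR slope is $\kappa\theta_0$ for some $\kappa$ (Wang and Lin, 2014, Theorem 1). Let $b_k$ be the $\tau_k$-quantile of $r=y-\kappa z$, and put $\psi(u)=\sum_k(\tau_k-1\{u<b_k\})$. Write $r_0=\epsilon-\kappa z$ and $s^2=1+\kappa^2$. The first-order condition $E\psi(r)z=0$ and Stein's identity give
$$\frac\kappa s\sum_k\phi(b_k/s)=E[\{\psi(r)-\psi(r_0)\}z]\in(0,K\phi(t)].$$
Since $r=r_0$ outside an event of probability $p$, we have $|\Phi(b_k/s)-\tau_k|\le p$. Thus $0<\kappa\le C\phi(t)$ for large $t$, with $C$ depending only on $K$.

The population Hessian is positive definite. Its $w$ block is $\sum_kf_r(b_k)I$, where $f_r\le1$ is the density of $r$, and the blocks linking $w$ to the other parameters vanish. The sandwich formula for convex M-estimators (Niemiro, 1992) gives
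$$V_{\rm CQR}=\frac{E\psi(r)^2}{\{\kappa\sum_kf_r(b_k)\}^2}\ge\frac1{C\phi(t)^2},$$
because $E\psi(r)^2$ depends only on $K$. So $V_{\rm LS}/V_{\rm CQR}\le Cp$, which tends to zero as $t\to\infty$. ∎

**Proof of Theorem 2.** Write $\theta^\top x=cz+tg$, where $c^2+t^2=1$, $t\ge0$ and $g\sim N(0,1)$ is independent of $(z,y)$. Given $y$, couple $cz$ optimally with a standard normal $g'$ independent of $g$. Taking covariances with $\alpha g'+\beta g$, for $\alpha^2+\beta^2=1$, shows that the conditional dispersion is at least $(c^2D_y^2+t^2)^{1/2}$.

Hence $L(\theta)\ge\log t$. If $L(\theta_0)$ is finite, concavity of the logarithm also gives $L(\theta)\ge c^2L(\theta_0)$. By (2.3), $L(\theta_0)\in[-\infty,0)$. So $L(\theta)>L(\theta_0)$ whenever $t>0$. ∎

**Proof of Theorem 3(i).** Put $N=n/d$, $\hat\sigma_0=\hat\sigma(\theta_0)$ and $v_i=(z_i-\bar z)/\hat\sigma_0$. The matrix $W$ with rows $w_i^\top$ is standard normal and independent of the $z_i$ and the slices. Write $\theta=(c/\hat\sigma_0,\delta)$, so that the fitted values are $cv+W\delta$ up to a constant. We regard $D_h$ and $L_n$ as functions of $(c,\delta)$.

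A subscript $h$ on a norm or inner product restricts it to slice $h$, and scores are assigned within slices. Put
$$D_h=D_h(1,0),\qquad A=\sum_hp_hD_h^{-2},\qquad J_n=A-1.$$

By (C3) and the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one we have $\sum_hp_h\log D_h\le-c_0$ and
$$\text{every interval of length $\ell$ contains at most $n(\ell+n^{-1/3})$ of the $v_i$.}\tag{A.1}$$
We condition on such $z_i$ and slices. All bounds below are uniform over them.

Jensen's inequality gives $A\ge e^{2c_0}$. By (A.1), each slice has interquartile range at least $1/(5H)$ for large $n$. Therefore
$$A\le CJ_n,\qquad D_h\ge1/(CH),\qquad\|v\|_h^2\le2H.\tag{A.2}$$

We use three standard Gaussian facts (see Vershynin, 2018).

- With probability tending to one, $\|W\delta\|_h\le2|\delta|$ for all $h$ and $\delta$.
- The sample covariance of the $(v_i,w_i)$ is $I+O_P(N^{-1/2})$ in operator norm.
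- Suppose that to each point of an $N^{-2}$-net with at most $(3N^2)^d$ points we attach at most $H$ functions of $W\delta$, each $\Lambda$-Lipschitz in the Euclidean norm. By concentration and a union bound, with probability tending to one all of them are within $C\Lambda|\delta|\sqrt{d\log N}$ of their means.

*Step 1: localization.* Let $c^2+|\delta|^2=1$. The function $D_h(c,\delta)$ is $m_h^{-1/2}$-Lipschitz in $W\delta$ and $C\sqrt H$-Lipschitz in $(c,\delta)$. Lemma 2 and the net bound give, uniformly,
$$D_h(c,\delta)\ge(c^2D_h^2+|\delta|^2)^{1/2}-CH\sqrt{(\log N)/N}.$$
The first term on the right is at least $1/(CH)$. By concavity of the logarithm,
$$L_n(c,\delta)\ge(1-|\delta|^2)L_n(1,0)-O_P\{H^2\sqrt{(\log N)/N}\}.$$
A minimizer thus has $|\delta|^2=O_P(N^{-3/10}\sqrt{\log N})$. After rescaling, with probability tending to one it has the form $(1,\hat\delta)$ with $|\hat\delta|\le t_1:=N^{-1/8}$. By (A.2), $\max_ht_1/D_h\to0$.

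*Step 2: stability of the scores.* Let $\mathcal V=\{e\in\mathbb R^n:\max_h\|e\|_h\le2t_1\}$ and $\zeta=N^{-1/60}$. For $e\in\mathcal V$, at most a fraction $4\zeta$ of any slice has $|e_i|>N^{-7/60}$. By (A.1), adding $e$ to $v$ changes the rank of every other index in slice $h$ by at most $C\zeta m_h$.

Clip $\Phi^{-1}$ at the levels $\sqrt\zeta$ and $1-\sqrt\zeta$. This changes the scores by $O(\sqrt\zeta)$ in mean square. The clipped function is $C\zeta^{-1/2}$-Lipschitz, and its square is at most $C\log(1/\zeta)$. Hence
$$\|a^{v+e}-a^v\|_h\le C\{\sqrt\zeta+\zeta+\zeta\log(1/\zeta)\}^{1/2}\le C\zeta^{1/4}=:\varepsilon_N.\tag{A.3}$$

*Step 3: expansion.* Let $R_h(e)$ be the dispersion of $v+e$ in slice $h$, minus $D_h+\langle a^v,e\rangle_h$. This function is convex, vanishes at $0$ and has subgradient $a^{v+e}-a^v$ for $\langle\cdot,\cdot\rangle_h$. Put
$$R=\sum_hp_hR_h/D_h,\qquad\bar R(t)=ER(t\mathbf g).$$
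By (A.3) and Cauchy–Schwarz, $R$ is $\varepsilon_N\sqrt{A/n}$-Lipschitz on $\mathcal V$. It is $2\sqrt{A/n}$-Lipschitz everywhere.

Let $t=|\delta|\le t_1$, and apply the net bound to $R$ composed with the projection onto $\mathcal V$. With probability tending to one, this projection fixes every such $W\delta$. It changes the mean by at most $2t\sqrt A\,(He^{-n/(4H)})^{1/2}$. Passing from the net to the whole ball costs $C\sqrt AN^{-2}=o(1/N)$. Since $\varepsilon_N\sqrt{\log N}\to0$, we obtain, uniformly,
$$R(W\delta)=\bar R(t)+o_P(At^2+1/N).\tag{A.4}$$

Write $\langle a^v,W\delta\rangle_h=T_h^\top\delta$. Then $\sum_hE|T_h|^2\le2H^2/N\to0$. Together with (A.3), this gives
$$\max_h|D_h(1,\delta)-D_h|=o_P(1)\,t\quad\text{uniformly}.\tag{A.5}$$
Linearizing the logarithms of the $D_h(1,\delta)$ in (2.4) therefore costs $o_P(At^2)$. Also, $\log\hat\sigma(\theta)=n^{-1}v^\top W\delta+t^2/2+o_P(t^2)$. Using (A.4),
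$$L_n(1,\delta)-L_n(1,0)=T^\top\delta+\bar R(t)-t^2/2+o_P(At^2+1/N),\tag{A.6}$$
where $T=n^{-1}W^\top\psi$ and $\psi_i=a_i^v/D_h-v_i$ in slice $h$.

Because $\langle a^v,v\rangle_h=D_h$,
$$n^{-1}|\psi|^2\le A-2+1=J_n.$$
Thus $n|T|^2\le J_n\chi^2$, where $\chi=|W^\top\psi|/|\psi|$ and $\chi^2\sim\chi^2_{d-1}$. If $\psi=0$, use any fixed unit vector to define $\chi$.

*Step 4: curvature.* For $t'<t\le t_1$, the vector $v+t\mathbf g$ has the law of $(v+t'\mathbf g)+s\mathbf g'$, where $s^2=t^2-t'^2$. In each slice, apply Lemma 1 given $\mathbf g$, and then Jensen's inequality with $ED(v+t'\mathbf g)\le D_h+t_1$. This gives
$$\bar R(t)-\bar R(t')\ge\sum_hp_h\Big\{\frac{(1-\eta)s^2}{2D_h(D_h+Ct_1)}-\frac{Cs}{m_hD_h}\Big\}.$$
The subtracted terms total at most $Ct\sqrt AH/n=o(At^2+1/N)$. Since $\eta$ is arbitrary,
$$\bar R(t)-\bar R(t')\ge A(t^2-t'^2)/2-o(At^2+1/N).\tag{A.7}$$
So the same number $J_n$ bounds the score variance from above and the curvature of (A.6) from below.

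*Step 5: conclusion.* Put $\delta^\circ=-T/J_n$, $t^\circ=|\delta^\circ|$ and $\hat t=|\hat\delta|$. Then $\sqrt{nJ_n}\,t^\circ\le\chi$, so $t^\circ\le t_1$ with probability tending to one. If $\hat t>t^\circ$, then (A.2), (A.6) and (A.7) give
$$0\ge L_n(1,\hat\delta)-L_n(1,\delta^\circ)\ge\tfrac12J_n(\hat t-t^\circ)^2-o_P(J_n\hat t^2+1/N).$$
Since $\sqrt d/\chi=O_P(1)$, in either case $\sqrt{nJ_n}\,\hat t\le\{1+o_P(1)\}\chi$.

By (A.2) and (A.5), $\hat J/J_n\to1$ in probability. Also $\hat\theta-\theta_0=(0,\hat\sigma_0\hat\delta)$, with $\hat\sigma_0\to1$ in probability. Set
$$\lambda_n=\sqrt{n\hat J}\,\hat\sigma_0\hat t/\chi,\qquad\xi_n=(0,\chi\hat\delta/\hat t),$$
using an independent uniform direction if $\hat\delta/\hat t$ is undefined. For orthogonal $O$, replacing $W$ by $WO$ preserves the law of the data and the value of $\chi$, and sends $\hat\delta$ to $O^\top\hat\delta$. Hence $\chi\hat\delta/\hat t$ is spherical with length $\chi$, and so is standard normal. ∎

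**Proof of Theorem 3(ii).** Let $U_i$ be the uniform variable obtained from $y_i$ by the randomized probability transform, using the tie-breaking randomization. The slices are consecutive groups of the $U_i$. Let $F_u$ be the distribution function of $z$ given $U=u$. Then $D(F_U)=D_y$.

Divide $(0,1)$ into consecutive intervals $\Delta_h$ of lengths $p_h$. For $u\in\Delta_h$, let $F_{n,u}$ be the empirical distribution function of the $z_i$ in slice $h$. The empirical distribution function of $(U,z)$ and the uniform order statistics have uniform errors $O_P(n^{-1/2})$. Therefore
$$F_{n,u}(t)=p_h^{-1}\int_{\Delta_h}F_{u'}(t)\,du'+O_P(H/\sqrt n)$$
uniformly. Averages over partitions of vanishing mesh converge in $L^1$. So, for each $t$,
$$E\int_0^1|q(F_{n,u}(t))-q(F_u(t))|\,du\to0.$$
By concavity of $q$, the left side is at most $2q(\Phi(t))=2\phi(t)$. Dominated convergence and (2.1) give $E\int_0^1|D(F_{n,u})-D(F_u)|\,du\to0$.

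It follows that $\exp L_n(\theta_0)\le\hat\sigma_0^{-1}\int D(F_{n,u})\,du\to ED_y<1$ in probability, which gives (C3). Moreover, for every $\eta>0$,
$$A\ge\hat\sigma_0^2\int\{D(F_{n,u})+\eta\}^{-2}du\to E(D_y+\eta)^{-2}$$
in probability. Let $\eta\downarrow0$ and use $\hat J/J_n\to1$. ∎

**Proof of Theorem 4.** Write $\tilde\theta=(1,\tilde\delta)$. The delta method gives $\tilde\delta=n^{-1}\sum_i\varphi(y_i,z_i,w_i)+o_P(n^{-1/2})$, where $\varphi$ is a polynomial of degree at most two in $(z,w)$.

By (1.2) and (1.3), $M$ is unchanged by orthogonal maps $w\mapsto Ow$. Equivariance then gives $\varphi(y,z,Ow)=O\varphi(y,z,w)$. Taking $O=-I$ shows that $\varphi$ is linear in $w$. Taking general $O$ shows that $\varphi=\psi w$ for a scalar $\psi=\alpha(y)+\beta(y)z$. Thus $V=E\psi^2$.

Now rotate $x$ through an angle $\omega$ in the $(z,w_1)$ plane. At the rotated population moments, the method returns $\delta_1=\tan\omega$. Differentiating at $\omega=0$ gives
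$$1=E\{\psi z-\beta(y)w_1^2\}=E\{\psi z-\beta(y)\}.$$

There is nothing more to prove if $J_2=\infty$. Otherwise put $\psi^*=z-\{z-E(z\mid y)\}/\sigma_y^2$. Then $E\psi^{*2}=J_2$ and $E\psi\psi^*=E\{\psi z-\beta(y)\}=1$. Cauchy–Schwarz gives $VJ_2\ge1$. ∎

**Proof of Corollary 1.** (i) By Theorem 3, $\sqrt n(\hat\theta-\theta_0)$ is a nonnegative multiple of $\xi_n$. For any $\gamma>J^{-1/2}$, the multiplier is at most $\gamma$ with probability tending to one. By convexity of $B$, the lower limit is at least $N(0,\gamma^2\Gamma)(B)$. Let $\gamma\downarrow J^{-1/2}$. The remaining claims follow from $V\ge1/J_2\ge1/J$ and the equality case of (2.2).

(ii) Let $P$ be the projection orthogonal to the constant vector and $(z_i)$, and put $e=P(f(y_i))_{i\le n}$. The least squares coefficient of $w$ is $(W^\top PW)^{-1}W^\top e$. Here $W^\top PW/n=I+o_P(1)$ in operator norm, and $|W^\top e|^2/|e|^2\sim\chi^2_{d-1}$. The coefficient of $z$ tends to $\operatorname{cov}(f(y),z)$ in probability. Hence $(n/d)|\tilde\theta-\theta_0|^2\to(1-\varrho^2)/\varrho^2$ in probability. Theorem 3 gives $(n/d)|\hat\theta-\theta_0|^2\le1/J+o_P(1)$, and (2.2) finishes the proof. ∎

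**Proof of Theorem 5.** Write $\theta=(1,\delta)$, and let $F_h$ be the distribution function of $z$ in slice $h$. Decompose
$$D_h(\theta)=D_h(\theta_0)+T_h^\top\delta+R_h(\delta),\qquad T_h=m_h^{-1}\sum_{i\text{ in slice }h}a_i^zw_i.$$
For a function $Q$ of $\delta$, let $\partial Q(\delta)$ be the left derivative of $\lambda\mapsto Q(\lambda\delta)$ at $\lambda=1$. We first show that, uniformly for bounded $u$,
$$n\,\partial R_h(u/\sqrt n)\ge|u|^2/D(F_h)-o_P(1).\tag{A.8}$$

Condition on the slice labels and fix a slice. Its $m\asymp n$ observations are i.i.d., and $F=F_h$ has a bounded density $f$. By (1.1), the law of $w$ given $z$ is the same as in the whole population.

Split the weight $1/q$ into $\omega=\min(1/q,1/\eta)$ and a nonnegative remainder. This splits the scores into two nondecreasing sequences. It splits $R_h$ into two nonnegative convex functions that vanish at $0$. If $R^\omega$ is the first of them, then $\partial R_h\ge\partial R^\omega$.

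Fix $u$ and put $e_i=u^\top w_i/\sqrt n$, so that $\max_i|e_i|=o_P(1)$. Sort the $z_i+e_i$ by adjacent transpositions, in the order in which the lines $z_i+\lambda e_i$ cross. Every crossing involving $i$ occurs at rank $m\{F(z_i)+o_P(1)\}$, uniformly in $i$. Since $\omega$ is continuous and positive on $[0,1]$,
$$R^\omega(u/\sqrt n)=\frac{1+o_P(1)}{m^2}\sum_{i\ne k}Y_{ik},\qquad Y_{ik}=\omega(F(z_i))1\{z_i<z_k\}(z_i+e_i-z_k-e_k)_+.$$

A change of variables gives
$$nEY_{12}=\int_0^\infty\!\!\int\omega(F(t))f(t)f(t+s/\sqrt n)\,E\big[\{u^\top(w_1-w_2)-s\}_+\,\big|\,z_1=t,\ z_2=t+s/\sqrt n\big]\,dt\,ds.$$
The conditional expectation is at most $C(1+s)^{-3}$. Translation is locally continuous in measure for measurable maps into a separable metric space. Apply this to $f$ and to the conditional law of $u^\top w$, with the Wasserstein-1 metric. Dominated convergence and (1.2)–(1.3) yield
$$nEY_{12}\to\gamma_\eta|u|^2/2,\qquad\gamma_\eta=\int\omega(F)f^2.$$

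The same change of variables gives $EY_{12}^2=O(n^{-3/2})$ and $E(Y_{12}\mid z_i,w_i)\le C(1+|w_i|^2)/n$ for $i=1,2$. So the variance of $nm^{-2}\sum Y_{ik}$ tends to zero, and $nR^\omega(u/\sqrt n)\to\gamma_\eta|u|^2/2$ in probability.

Pointwise convergence in probability of convex functions is uniform on compact sets (Pollard, 1991). Left difference quotients therefore give $n\,\partial R^\omega(u/\sqrt n)\ge\gamma_\eta|u|^2-o_P(1)$ uniformly. By Cauchy–Schwarz and (2.1),
$$\gamma_\eta\ge\Big(\int_{q(F)\ge\eta}f\Big)^2\Big/D(F),$$
and the right side tends to $1/D(F)$ as $\eta\downarrow0$. This proves (A.8).

Now differentiate (2.4) along the ray. Uniformly for bounded $u$, we have $D_h(\theta)\to D(F_h)$ and $\hat\sigma(\theta)\to1$ in probability. Also $T_h=O_P(n^{-1/2})$. Thus
$$n\,\partial L_n(u/\sqrt n)\ge S^\top u+J^{(H)}|u|^2-o_P(1),\tag{A.9}$$
where $S=n^{-1/2}\sum_i\psi_iw_i$ and $\psi_i=a_i^z/D(F_h)-z_i$. We have $n^{-1}\sum\psi_i^2\to J^{(H)}$ and $\max_i\psi_i^2/n\to0$ in probability. Lyapunov's theorem, conditionally on the $(z_i,y_i)$, gives $S\to N(0,J^{(H)}I)$ in distribution.

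By (A.9), with probability tending to one the minimum of $L_n$ over $|u|\le|S|/J^{(H)}+1$ is attained in the interior. This proves existence. At any local minimizer, $\partial L_n\le0$. For a root-$n$ consistent sequence, (A.9) then gives $|u|\le|S|/J^{(H)}+o_P(1)$. Take $Q_n=|S|^2/J^{(H)}$. ∎

**Proof of Theorem 6.** Since $d/n\to0$, we have $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}=I+o_P(1)$ in operator norm. Hence $(\hat\Sigma^{-1})_{jj}/(\Sigma^{-1})_{jj}\to1$ uniformly in $j$, and $\hat\sigma(\hat\theta)\to1$, both in probability.

In (2.5), $\operatorname{var}(\xi_{n,j})\le(\Sigma^{-1})_{jj}$. A union bound shows that, with probability tending to one,
$$\max_j|\xi_{n,j}|\big/\{(\Sigma^{-1})_{jj}\}^{1/2}\le\nu_n/(1+\eta/2).$$
By Theorem 3, with probability tending to one, $|Z_j|<\nu_n$ for all $j\notin\mathcal A$ and $|Z_j|>\nu_n$ for all $j\in\mathcal A$. The model restricted to $\mathcal A$ has the same pairs $(z_i,y_i)$. When $|\mathcal A|\ge2$, it again satisfies (C1) and (C2), which proves the last claim. ∎
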